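\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Linear, Quadratic and Semidefinite Programming\\
in Time Nearly Linear in the Number of Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

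\begin{document}
\maketitle

\begin{abstract}
The standard running times for linear, convex quadratic and semidefinite programming pay for accuracy twice. To obtain $L$ digits, they take a number of iterations proportional to $L$, and they run each iteration on numbers with about $L$ bits. We show that one factor $L$ suffices. We solve linear and convex quadratic programs with $n$ variables and constraints exactly in $\Ot(n^\omega L)$ expected \emph{bit} operations, where $L$ is the usual encoding parameter and $\omega$ is any exponent above that of matrix multiplication. This is the cost of multiplying two $n\times n$ matrices with $L$-bit entries. For data with short integer entries, it lowers the exponent of exact linear programming from $\omega+2$ to $\omega+1$. The same bound gives $L$ digits for second-order cone programs, and semidefinite programs take $n^{O(1)}\Ot(L)$ bit operations, provided that a primal-dual solution of norm $2^{O(L)}$ exists. We assume nothing about conditioning, nondegeneracy or strict complementarity. The key fact is that, after a suitable preconditioning, the next $k$ digits of progress depend on only $O(k+\log n)$ digits of the data. This allows a divide-and-conquer recursion on the precision, in which all optimization is done on numbers with $O(\log n)$ bits.
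\end{abstract}

\section{Introduction}

We study the convex quadratic program
\begin{equation}\label{eq:qp}
\min_x\Big\{f(x):=\tfrac12\ip{x}{Hx}-\ip{b}{x}\;:\;x\succeq0,\ Cx\succeq e\Big\},
\end{equation}
where $H$ is positive semidefinite. The main case is that of entrywise inequalities, and $n$ is then the total number of variables and constraints. It includes linear programming, the Lasso, support vector machines and constrained ridge regression. We also allow $x$ and $Cx-e$ to be block-diagonal symmetric matrices with the semidefinite order. Blocks of order two give second-order cone programs, since a second-order cone splits into three-dimensional ones~\cite{BN}. Arbitrary blocks give semidefinite programs.

For unconstrained problems, the fastest high-precision solvers do their expensive work on a small approximate copy of the data, and use the true data only for corrections~\cite{RT}. Lacotte and Pilanci~\cite{LP} showed how to adapt the size of this copy to the progress of the solver. Their goal, shared by the whole literature on preconditioning, is to make many digits cheap however ill-conditioned the problem is. Their copies have fewer rows than the data, and their cost is counted in arithmetic operations. But ill-conditioning also lengthens the numbers on which these operations act.

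With constraints, this second cost becomes severe. An interior-point method gains $L$ digits in $\Theta(L)$ phases, and the condition numbers of its linear systems can reach $2^{\Omega(L)}$. The resulting bit complexity is proportional to $L^2$. This is not a logarithmic detail: an exact solution requires $L$ of order $n$ in the worst case, even for data with entries in $\{0,\pm1\}$.

Since Karmarkar's bound $\Ot(n^{3.5}L^2)$~\cite{Kar}, the dependence on $n$ has been improved many times~\cite{KMY,Vai,CLS}. It recently reached the matrix multiplication exponent~\cite{Truly}. The factor $L^2$ has remained (Table~\ref{tab}), including in the finite-precision analysis of Ghadiri, Peng and Vempala~\cite{GPV}. Recent strongly polynomial algorithms for linear programming have an operation count independent of $L$, but with a very large power of the dimension, namely $50$ in~\cite{Strong}. For semidefinite programming, the ellipsoid and interior-point methods~\cite{dKV} also multiply the number of phases by the length of the numbers. Iterative refinement for linear programs~\cite{GS} uses a fixed-precision solver, but it assumes that this solver achieves small residuals on the correction problems, which have the same constraint matrix as the input.

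We ask whether a constrained problem can be solved to $L$ digits for the price of a single factorization in $L$-bit arithmetic. We prove that it can. Our solver works on approximate copies that have fewer \emph{digits} than the data.

\begin{table}[ht]
\centering
\caption{Bit complexity of exact linear (LP) and convex quadratic (QP) programming, up to logarithmic factors. Bounds that were stated in arithmetic operations are taken at accuracy $2^{-O(L)}$ and charged $L$ per operation. Here $\alpha$ is the dual exponent of matrix multiplication.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Reference & Problem & Bit operations\\
\midrule
Karmarkar~\cite{Kar} & LP & $n^{3.5}L^2$\\
Kojima, Mizuno and Yoshise~\cite{KMY} & LP, QP & $n^3L^2$\\
Vaidya~\cite{Vai} & LP & $n^{2.5}L^2$\\
Cohen, Lee and Song~\cite{CLS}; see also~\cite{GPV} & LP & $(n^\omega+n^{2.5-\alpha/2}+n^{13/6})L^2$\\
\cite{Truly} & LP & $n^\omega L^2$\\
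\midrule
Theorem~\ref{thm:exact} & LP, QP & $n^\omega L$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}

We write $\cS$ for the space of symmetric $n\times n$ matrices with a fixed block-diagonal pattern, where $n\ge2$. The largest block has order $\beta$, and $N=\dim\cS\le\beta n$. Vectors with entrywise inequalities correspond to $\beta=1$. On $\cS$ we use the trace inner product and the Frobenius norm $\|\cdot\|$. For a linear map, $\|\cdot\|$ is the induced norm and a star denotes the adjoint. Linear maps are stored in the standard basis $E_1,\dots,E_N$ of $\cS$. This basis is orthogonal, and its elements have norm $1$ or $\sqrt2$.

A number has \emph{size} $p$ if it is an integer multiple of $2^{-p}$ with absolute value at most $2^p$. A matrix has size $p$ if all its entries do. We count bit operations on a random-access machine with fair coins. The notation $\Ot$ hides factors polylogarithmic in the dimension and in the number of digits. It never hides a power of $L$ or of $\log(1/\eps)$. We fix a constant $\omega$ larger than the exponent of matrix multiplication. By~\cite{OAI}, any $\omega>9/4$ will do.

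\subsection{Overview of our Contributions}

\subsubsection*{Exact linear and quadratic programming}
Theorem~\ref{thm:exact} solves linear programs, convex quadratic programs and monotone linear complementarity problems exactly, in
\[
\Ot(n^\omega L)
\]
expected bit operations. The answer is always correct. For $B$-bit integer entries the bound is $\Ot(n^{\omega+1}B)$, whereas the earlier entries of Table~\ref{tab} give at best $\Ot(n^{\omega+2}B^2)$.

\subsubsection*{High-precision conic programming}
Suppose that the data of~\eqref{eq:qp} have size $L$ and that there is a primal-dual solution of norm at most $2^L$. Corollary~\ref{cor:qp} finds an $\eps$-accurate solution in
\[
\beta^{O(1)}\,\Ot\big(n^\omega(L+\log(1/\eps))\big)
\]
expected bit operations. To our knowledge, this is the first algorithm for general semidefinite programs that is polynomial in the dimension and nearly linear in the number of digits. A dense input has at least $n^2L$ bits, up to a constant. So the dependence on $L$ is nearly optimal, and for bounded $\beta$ the whole bound is nearly optimal if the exponent of matrix multiplication is two.

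\subsubsection*{A recursion on the precision}
We describe the linear optimality conditions by a matrix $Q$ with $\|Q\|\le1$. We then rescale the variables so that the current point is well inside the cone. In these coordinates, $Q$ can be truncated to $O(k+\log n)$ digits without affecting the next $k$ phases. To perform $k$ phases, we perform $k/2$ phases on a truncation, rescale, truncate again, and perform the remaining $k/2$. Thus $L/k$ factorizations are done with about $k$ digits, for each power of two $k\le L$. This recursion (Theorem~\ref{thm:advance}) is the main new ingredient.

\subsubsection*{Comparison to earlier techniques}
Working on leading digits is Lehmer's idea for the Euclidean algorithm~\cite{Leh}, made recursive by Knuth and by Sch\"onhage~\cite{Sch}. Novocin, Stehl\'e and Villard~\cite{NSV} carried it over to lattice reduction. We carry it over to the central path. The description by $Q$ is Minty's parametrization~\cite{Min}. Rescaling and wide neighborhoods are standard in interior-point theory~\cite{Kar,Wri}.

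For a single phase we use the entry-sampling method of Carmon, Jin, Sidford and Tian~\cite{CJST}. Coordinate mirror descent was already used to reach matrix multiplication time for linear programs in~\cite{Truly}, and we do not claim that achievement. Section~\ref{sec:coarse} proves the version we need, which covers quadratic objectives, matrix blocks and finite precision.

\subsection{Open Questions}

We treat all matrices as dense and square. We do not know whether a linear dependence on $L$ can be combined with the sketching bounds of~\cite{LP}, which depend on the input size and the effective dimension. Truncation requires the preconditioned matrix explicitly, and sketching-based solvers avoid forming it.

A linear \emph{system} with $B$-bit entries can be solved exactly in $\Ot(n^\omega B)$ bit operations~\cite{Sto}. We remove one of the two factors $n$ that separated exact linear programming from this bound, and the other remains. Our results are asymptotic, and we make no claim about practical performance.

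\section{Preliminaries}\label{sec:prelim}

\subsection{Monotone Complementarity Problems}

A linear map $M$ on $\cS$ is \emph{monotone} if $\ip{X}{MX}\ge0$ for all $X$. Given $q\in\cS$, the complementarity problem asks for
\begin{equation}\label{eq:lcp}
X\succeq0,\qquad Y=MX+q\succeq0,\qquad\ip{X}{Y}=0.
\end{equation}
The Karush--Kuhn--Tucker (KKT) conditions of~\eqref{eq:qp} have this form, with
\begin{equation}\label{eq:kkt}
X=(x,u),\qquad MX+q=(Hx-C^*u-b,\ Cx-e).
\end{equation}
Rescaling can make the entries of $M$ arbitrarily large, so we use another description of the affine relation between $X$ and $Y$.

\begin{definition}
A \emph{model} is a triple $\cP=(Q,X_0,Y_0)$, where $Q$ is a linear map on $\cS$ with $\|Q\|\le1$ and $X_0,Y_0\in\cS$. Its \emph{feasible pairs} are
\[
X(Z)=X_0+\tfrac12(Z+QZ),\qquad Y(Z)=Y_0+\tfrac12(Z-QZ),\qquad Z\in\cS.
\]
We call $(X_0,Y_0)$ the \emph{base point}, and $Z=X+Y-X_0-Y_0$ the \emph{parameter} of the pair $(X,Y)$.
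\end{definition}

Feasibility involves no sign constraint. The maps $X(\cdot)$ and $Y(\cdot)$ are $1$-Lipschitz. Replacing the base point by another feasible pair does not change the feasible set. Any two feasible pairs satisfy
\begin{equation}\label{eq:mono}
\ip{X-X'}{Y-Y'}=\tfrac14\big(\|Z-Z'\|^2-\|Q(Z-Z')\|^2\big)\ge0.
\end{equation}
For monotone $M$ we have $\|(I+M)^{-1}\|\le1$, and the relation $Y=MX+q$ is the feasible set of a model with $Q=(I-M)(I+M)^{-1}$.

\subsection{Centered Pairs}

\begin{definition}
A pair $(X,Y)$ is \emph{$(\mu,\gamma)$-centered} if
\[
X\succ0,\qquad Y\succeq(\mu/\gamma)X^{-1},\qquad\ip{X}{Y}\le\gamma n\mu.
\]
\end{definition}

The definition is symmetric in $X$ and $Y$. The next two lemmas show that centered pairs stay away from the boundary of the cone, and therefore survive small perturbations.

\begin{lemma}\label{lem:bounds}
Suppose that $X_0,Y_0\succeq aI$ with $a>0$, and that $\ip{X_0}{Y_0}\le5n\mu$. Then every feasible $(\mu',5)$-centered pair with $\mu'\le\mu$ satisfies
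\[
\tr(X+Y)\le\frac{10n\mu}{a},\qquad X,Y\succeq\frac{a\mu'}{50n\mu}I.
\]
\end{lemma}

\begin{lemma}\label{lem:pert}
Let $(X,Y)$ be $(\mu,\gamma)$-centered with $\gamma\le5$, and let $X,Y\succeq\sigma I$. If $\|X'-X\|$ and $\|Y'-Y\|$ are at most $\tau\sigma$ with $\tau\le1/10$, then $(X',Y')$ is $(\mu,\gamma+12\tau)$-centered.
\end{lemma}

We also need the existence of the central path, which is classical~\cite{KSH}.

\begin{lemma}\label{lem:center}
If $X_0,Y_0\succ0$, then for every $\mu>0$ there is a feasible pair with $X,Y\succ0$ and $XY=\mu I$.
\end{lemma}

\subsection{Preconditioning}

Let $\mu>0$, and let $W$ be an invertible matrix with the block pattern of $\cS$. Put $G(X)=WXW^\top$, and consider the change of variables
\begin{equation}\label{eq:scale}
\wt X=G^{-1}X,\qquad\wt Y=\mu^{-1}G^*Y.
\end{equation}

\begin{lemma}\label{lem:scale}
Let $F_\pm=G\pm\mu(G^*)^{-1}$. The map~\eqref{eq:scale} sends the feasible set of $\cP$ onto that of the model $\wt\cP=(\wt Q,\wt X_0,\wt Y_0)$, where
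\begin{equation}\label{eq:Qtilde}
\wt Q=(F_+-QF_-)^{-1}(QF_+-F_-),\qquad\|(F_+-QF_-)^{-1}\|\le\frac{\|F_+\|}{2\mu}.
\end{equation}
The parameter $\wt Z$ corresponds to $Z=\frac12(F_++F_-\wt Q)\wt Z$. A pair is $(\mu',\gamma)$-centered if and only if its image is $(\mu'/\mu,\gamma)$-centered.
\end{lemma}

\subsection{Linear Algebra in Finite Precision}

The following facts are standard; see~\cite{DDH} for inversion.

\begin{lemma}\label{lem:la}
Let $p\ge\log_2N$.
\begin{enumerate}
\item[(a)] Two $N\times N$ matrices of size $p$ can be multiplied exactly in $\Ot(N^\omega p)$ bit operations.
\item[(b)] If $A$ is $N\times N$ of size $p$ and $\|A^{-1}\|\le2^p$, then $A^{-1}$ can be computed within $2^{-p}$ at the same cost.
\item[(c)] If $X\in\cS$ has size $p$ and $X\succeq2^{-p}I$, then a block-diagonal $W$ of size $O(p)$ with $WW^\top\preceq X\preceq4WW^\top$ can be computed in $\Ot(\beta^2np)$ bit operations.
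\end{enumerate}
\end{lemma}

\subsection{Proofs of Results in Section~\ref{sec:prelim}}

\subsubsection{Proof of Lemma~\ref{lem:bounds}}
By~\eqref{eq:mono},
\begin{equation}\label{eq:trace}
a\tr(X+Y)\le\ip{X}{Y_0}+\ip{X_0}{Y}\le\ip{X_0}{Y_0}+\ip{X}{Y},
\end{equation}
and the right side is at most $10n\mu$. The lower bounds then follow from $Y\succeq(\mu'/5)X^{-1}$ and $X\succeq(\mu'/5)Y^{-1}$.

\subsubsection{Proof of Lemma~\ref{lem:pert}}
We have $(1-\tau)X\preceq X'\preceq(1+\tau)X$, and likewise for $Y'$. Hence $Y'\succeq(1-\tau)^2(\mu/\gamma)(X')^{-1}$ and $\ip{X'}{Y'}\le(1+\tau)^2\gamma n\mu$. Finally, $(1+\tau)^2\le(1-\tau)^{-2}\le1+2.4\tau$.

\subsubsection{Proof of Lemma~\ref{lem:center}}
For $V\in\cS$, put $\psi(V)=(V^2+4\mu I)^{1/2}$. The matrices $X=(\psi(V)+V)/2$ and $Y=(\psi(V)-V)/2$ are positive definite and satisfy $XY=\mu I$. They are feasible for $(tQ,X_0,Y_0)$ exactly when
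\[
V=X_0-Y_0+tQ\big(\psi(V)-X_0-Y_0\big).
\]
Let $0<t<1$. Since $\|\psi(V)\|\le\|V\|+2\sqrt{n\mu}$, the right side maps a large ball into itself, and Brouwer's theorem gives a solution. By~\eqref{eq:trace}, the resulting pairs are bounded uniformly in $t$. Any limit point as $t\to1$ has the required properties.

\subsubsection{Proof of Lemma~\ref{lem:scale}}
For every $V$ we have $\|F_+V\|^2-\|F_-V\|^2=4\mu\|V\|^2$. For $\|V\|=1$, this gives
\[
\|(F_+-QF_-)V\|\ge\|F_+V\|-\|F_-V\|\ge2\mu/\|F_+\|.
\]
Write an arbitrary pair as $\wt X=\wt X_0+\frac12(\wt Z+\wt V)$ and $\wt Y=\wt Y_0+\frac12(\wt Z-\wt V)$. In the original variables, the sum and the difference of $X-X_0$ and $Y-Y_0$ are
\[
Z=\tfrac12(F_+\wt Z+F_-\wt V),\qquad V=\tfrac12(F_-\wt Z+F_+\wt V).
\]
Feasibility means $V=QZ$, which is equivalent to $\wt V=\wt Q\wt Z$. The map~\eqref{eq:scale} multiplies $\ip{X-X_0}{Y-Y_0}$ by $\mu^{-1}$, so the identity in~\eqref{eq:mono} gives $\|\wt Q\|\le1$. The last claim follows from $\wt X\wt Y=\mu^{-1}W^{-1}XYW$, because the two inequalities defining centeredness concern only the eigenvalues of $XY$.

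\subsubsection{Proof of Lemma~\ref{lem:la}}
For (a), use fast integer multiplication and a recursive bilinear algorithm with rational coefficients. Clearing its denominators adds $O(\log N)$ bits.

For (b), write $A^{-1}=(A^\top A)^{-1}A^\top$. Invert the positive definite matrix $A^\top A$ by the $2\times2$ block formula, which uses two inversions of half the order and $O(1)$ products. All principal blocks and Schur complements have their eigenvalues between $2^{-O(p)}$ and $2^{O(p)}$. Each level of the recursion therefore amplifies small errors by at most $2^{O(p)}$. It suffices to keep $O(p\log N)$ bits.

For (c), run the Cholesky algorithm on each block with $O(p)$ bits. By its backward stability~\cite[Chapter~10]{Hig}, it gives $W_1$ with $\|W_1W_1^\top-X\|\le2^{-p}/10$. Take $W=\frac34W_1$.

\section{One Phase in Low Precision}\label{sec:coarse}

We call a model \emph{normalized} if $X_0,Y_0\succeq I/20$ and $\ip{X_0}{Y_0}\le5n$. This implies $\tr(X_0+Y_0)\le200n$.

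\begin{theorem}\label{thm:coarse}
Given a normalized model of size $O(\log n)$, one can find a feasible $(1/4,2)$-centered pair of size $O(\log n)$ in $\beta^{O(1)}\Ot(n^\omega)$ expected bit operations.
\end{theorem}

We reduce this task to a game that must be solved to accuracy about $1/n$. Because $\|Q\|\le1$, the matrix of the game has columns of bounded Euclidean norm. Such games can be solved by reading one entry per step.

\subsection{Solving Games by Sampling Entries}

Consider two spaces of block-diagonal symmetric matrices, with blocks of order at most $\beta$. Let $\cW_1$ and $\cW_2$ be their sets of positive semidefinite matrices of trace one. We identify $w\in\cW_1\times\cW_2$ with the vector in $\R^m$ of all entries inside the blocks. Then $\|w\|_1\le2\beta$. For a function $\cL$ that is convex on $\cW_1$ and concave on $\cW_2$, the duality gap of $(\xi,U)$ is $\max_{U'}\cL(\xi,U')-\min_{\xi'}\cL(\xi',U)$. The next lemma adapts~\cite{CJST}, using matrix multiplicative weights~\cite{AK}.

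\begin{lemma}\label{lem:game}
Suppose that $(\nabla_1\cL,-\nabla_2\cL)(w)=Kw$ on $\cW_1\times\cW_2$, where $K$ has size $O(\log m)$ and columns of norm at most one. Let $m^{-O(1)}\le\zeta\le m^{-1/2}$. In $\beta^{O(1)}\Ot(m^2+\zeta^{-2})$ bit operations, one can compute $\wh w$ of size $O(\log m)$ which, with probability at least $1/2$, lies within Euclidean distance $\zeta$ of a point with duality gap at most $\zeta$.
\end{lemma}

\subsection{Proofs of Results in Section~\ref{sec:coarse}}

\subsubsection{Proof of Lemma~\ref{lem:game}}

Choose powers of two $\eta\le c\zeta/\beta^4$ and $T\ge\eta^{-2}\log(2m)$, each within a factor two of its bound, where $c$ is a small constant. Let $\pi_{ij}$ be the power of two with
\[
\tfrac14(K_{ij}^2+1/m)<\pi_{ij}\le\tfrac12(K_{ij}^2+1/m).
\]
Then $\sum_i\pi_{ij}\le1$.

\emph{The method.} At step $t\le T$, let $w_t$ be the matrix $\exp(-\eta\sum_{s<t}g_s)$, with each of its two components normalized to trace one. Draw an index $j$ with probability $|w_{t,j}|/(2\beta)$, and put $h_t=2\beta\sign(w_{t,j})e_j$. Then draw $i$ with probability $\pi_{ij}$, and let $g_t$ be the symmetric part of
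\[
2\beta\sign(w_{t,j})\,\frac{K_{ij}}{\pi_{ij}}\,e_i.
\]
With the remaining probability in either draw, the corresponding vectors are zero. The output is $\wh w=T^{-1}\sum_th_t$.

\emph{Analysis.} Conditionally on the past, $\E h_t=w_t$ and $\E g_t=Kw_t$. Moreover,
\begin{equation}\label{eq:moments}
\E g_{t,i}^2\le16\beta^2\quad\text{for every }i,\qquad\|g_t\|\le4\beta\sqrt m\le1/\eta.
\end{equation}
These bounds follow from $K_{ij}^2/\pi_{ij}\le4$ and $|K_{ij}|/\pi_{ij}\le2\sqrt m$, and symmetrization preserves them.

Apply the Golden--Thompson inequality, and $e^{-A}\preceq I-A+A^2$ for $\|A\|\le1$, to $\tr\exp(-\eta\sum_{s\le t}g_s)$ in each component. This gives the usual regret bound: for all $v\in\cW_1\times\cW_2$,
\[
\sum_t\ip{g_t}{w_t-v}\le\frac{2\log m}{\eta}+\eta\sum_t\ip{w_t}{g_t^2}.
\]
Here $g_t^2$ is the matrix square. A block has at most $\beta^2$ entries, so $\E\ip{w_t}{g_t^2}\le32\beta^4$.

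Let $r_t=g_t-Kw_t$. By~\eqref{eq:moments}, $\E\exp(\pm\eta r_{t,i})\le\exp(16\beta^2\eta^2)$ conditionally on the past. Therefore
\[
\E\Big\|\sum_tr_t\Big\|_\infty\le\frac{\log(2m)}{\eta}+16\beta^2\eta T.
\]
We also have $\E\ip{r_t}{w_t}=0$ and $\|v\|_1\le2\beta$. Combining these facts,
\[
\E\max_v\frac1T\sum_t\ip{Kw_t}{w_t-v}=O(\beta^4\eta).
\]
By convexity and concavity, this maximum bounds the duality gap of $\bar w=T^{-1}\sum_tw_t$. Also, $\E\|\wh w-\bar w\|^2\le4\beta^2/T$. For small $c$, Markov's inequality shows that the gap and the distance are both at most $\zeta$ with probability at least $3/4$.

\emph{Bit complexity.} The vectors $g_t$ and $h_t$ and their sums have size $O(\log m)$, and we store them exactly. After tabulating the partial sums of $\pi$, we draw $i$ exactly by binary search. Only the draw of the signed index $j$ needs approximation.

A step changes a single block of $\sum_sg_s$. We recompute the exponential of this block with entrywise error at most $m^{-C}$ times its trace, for a large constant $C$. To do so, locate the top eigenvalue within one by bisection, shift by it, and use scaling and squaring. This takes $(\beta\log m)^{O(1)}$ bit operations. We keep the traces in two binary trees of partial sums, in floating point with $O(\log m)$-bit mantissas and exponents. Each node is recomputed from its children, so errors do not accumulate over time. We then draw a component, a block and an entry in turn. The law of $h_t$ is correct within $1/(4T)$ in total variation. Hence this implementation can be coupled to agree with the ideal method with probability at least $3/4$.

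\subsubsection{Proof of Theorem~\ref{thm:coarse}}

Let $g(Z)=\ip{X(Z)}{Y(Z)}$, which is a convex quadratic by~\eqref{eq:mono}. Put
\[
\cB(Z)=\begin{pmatrix}X(Z)&I/2\\I/2&Y(Z)\end{pmatrix}\oplus(0),\qquad v(Z)=-\lambda_{\min}(\cB(Z))\ge0.
\]
After a permutation, $\cB(Z)$ has blocks of order at most $2\beta$. Let $R$ be the power of two in $[2^{14}\beta n,2^{15}\beta n)$, and let $\phi=g+Rv$.

\emph{It suffices to find $Z$ with $\phi(Z)\le n/3$.} For such a $Z$, abbreviate $X$, $Y$ and $v$. We have $X,Y\succeq-vI$, so~\eqref{eq:mono} gives
\[
g(Z)\ge\ip{X}{Y_0}+\ip{X_0}{Y}-5n\ge-200nv-5n.
\]
Thus $(R-200n)v\le16n/3$, and $v\le2^{-11}$. The matrix $\cB(Z)+vI$ is positive semidefinite and its off-diagonal block is invertible. Hence $X+vI\succ0$ and $Y+vI\succeq\frac14(X+vI)^{-1}$.

Let $\theta=1/64$, and let $(X^+,Y^+)$ be the feasible pair with parameter $(1-\theta)Z$. Since $\theta/20\ge v$,
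\[
X^+=(1-\theta)X+\theta X_0\succeq(1-\theta)(X+vI),
\]
and likewise for $Y^+$. Therefore $Y^+\succeq\frac14(1-\theta)^2(X^+)^{-1}\succeq\frac18(X^+)^{-1}$. By convexity, $\ip{X^+}{Y^+}\le n/3+5n\theta\le n/2$. So this pair is $(1/4,2)$-centered.

\emph{A good parameter exists in an $\ell_1$ ball.} Let $Z^*$ be the parameter of a feasible positive pair with $XY=I/4$ (Lemma~\ref{lem:center}). Then $\phi(Z^*)=n/4$, and Lemma~\ref{lem:bounds} gives $\tr(X+Y)\le200n$. The entries of a positive semidefinite element of $\cS$ have $\ell_1$ norm at most $\beta$ times its trace. So the coordinates of $Z^*$ have $\ell_1$ norm at most $400\beta n\le R$.

\emph{The game.} For $\xi\in\R^{2N}$, put $Z(\xi)=R\sum_r(\xi_r-\xi_{N+r})E_r$. Let $\cW_1$ be the probability simplex in $\R^{2N}$, so that $Z^*\in Z(\cW_1)$. Let $\cW_2$ have the block pattern of $\cB$. Define
\[
\cL(\xi,U)=R^{-2}g(Z(\xi))-R^{-1}\ip{U}{\cB(Z(\xi))}.
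\]
Then $\max_U\cL(\xi,U)=R^{-2}\phi(Z(\xi))$.

The maps from $\xi$ to $X/R$, $Y/R$ and $\cB/R$ are affine, and both their linear and their constant parts have norm $O(1)$. This has two consequences. First, $R^{-2}\phi(Z(\cdot))$ is $O(1)$-Lipschitz on the Euclidean ball of radius two. Second, $(\nabla_1\cL,-\nabla_2\cL)(w)=K_0w+c_0$ with $\|K_0\|,\|c_0\|=O(1)$. Since $\sum_r\xi_r=1$, we can absorb $c_0$ by adding it to each column of $K_0$ that belongs to $\xi$. After dividing $\cL$ by a constant power of two, all columns have norm at most one. Forming this matrix takes $O(1)$ matrix products.

Apply Lemma~\ref{lem:game} with $m=O(\beta n)$ and $\zeta=cn/R^2$, for a small constant $c$. With probability at least $1/2$, the first component $\wh\xi$ of its output satisfies
\[
\phi(Z(\wh\xi))\le n/4+O(R^2\zeta)\le n/3.
\]
We form $(X^+,Y^+)$ exactly and test, block by block in exact arithmetic, whether it is $(1/4,2)$-centered. We repeat until the test succeeds. The expected number of trials is at most two.

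\section{Recursive Refinement of the Precision}\label{sec:rec}

Algorithm~\ref{alg} reduces $\mu$ by a factor $4^k$. Apart from one preconditioning step and one lifting step, it works on a model with $O(k+\log n)$ digits, however long its input is.

\begin{algorithm}[ht]
\caption{$\textsc{Advance}(\cP,\mu,k)$}\label{alg}
\begin{enumerate}
\item \textbf{Precondition.} Compute $W$ with $WW^\top\preceq X_0\preceq4WW^\top$. Let $\wt\cP$ be the model of Lemma~\ref{lem:scale}. It is only ever computed approximately.
\item \textbf{Truncate.} Let $\delta=2^{-30}n^{-2}8^{-k}$. Compute a model $\wh\cP=(\wh Q,\wh X_0,\wh Y_0)$ of size $O(k+\log n)$ whose three components are each within $\delta$ of those of $\wt\cP$.
\item \textbf{Solve.} If $k=1$, obtain $(\wh X,\wh Y)$ by applying Theorem~\ref{thm:coarse} to $\wh\cP$. Otherwise, set
\begin{align*}
(X_1,Y_1)&=\textsc{Advance}\big(\wh\cP,\,1,\,k/2\big),\\
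(\wh X,\wh Y)&=\textsc{Advance}\big((\wh Q,X_1,Y_1),\,4^{-k/2},\,k/2\big).
\end{align*}
\item \textbf{Lift.} Let $\wh Z=\wh X+\wh Y-\wh X_0-\wh Y_0$. Compute a dyadic approximation $Z'$ of $Z=\frac12(F_++F_-\wt Q)\wh Z$, to the accuracy given in Section~\ref{sec:proofadv}. Return the feasible pair of $\cP$ with parameter $Z'$.
\end{enumerate}
\end{algorithm}

In Step~2 we take for $\wh Q$ an approximation of $(1-\delta/2)\wt Q$ within $\delta/2$. This ensures $\|\wh Q\|\le1$, so that $\wh\cP$ is again a model.

\begin{theorem}\label{thm:advance}
Let $k\ge1$ be a power of two, and let $\cP$ and $\mu>0$ have size $p$. Suppose that the base point of $\cP$ is $(\mu,3+1/k)$-centered. Then Algorithm~\ref{alg} returns a feasible pair of size $O(p+k+\log n)$ that is $(4^{-k}\mu,\,3-1/(2k))$-centered. Its expected number of bit operations is
\[
\beta^{O(1)}\,\Ot\big(n^\omega(p+k)\big).
\]
\end{theorem}

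\subsection{Computational Complexity}

We bound the cost here. Section~\ref{sec:proofadv} proves correctness and the bound on the size of the output.

\subsubsection{Preconditioning and lifting costs}
Let $p'=p+k+\log n$. The base point has entries at most $2^p$ and is centered, and $\mu\ge2^{-p}$. Hence
\begin{equation}\label{eq:range}
2^{-O(p')}I\preceq X_0,Y_0\preceq2^{O(p')}I.
\end{equation}
It follows that $G$, $G^{-1}$, $F_\pm$ and, by~\eqref{eq:Qtilde}, $(F_+-QF_-)^{-1}$ all have norm $2^{O(p')}$. Thus $\wt\cP$ and $Z$ can be computed within $2^{-O(p')}$ by a constant number of products and inversions on numbers of size $O(p')$. By Lemma~\ref{lem:la}, Steps~1, 2 and~4 cost $\beta^{O(1)}\Ot(n^\omega p')$.

\subsubsection{Total cost}
Both recursive calls receive models of size $O(k+\log n)$. The implied constant does not grow with the depth, because Step~2 resets the size. For each power of two $k'<k$, the recursion thus contains $k/k'$ calls with parameter $k'$, each with an input of size $O(k'+\log n)$. Together they spend $\beta^{O(1)}\Ot(n^\omega k)$ on Steps~1, 2 and~4. There are $\log_2k$ such levels and $k$ applications of Theorem~\ref{thm:coarse}. Adding the cost of the outermost call gives the stated bound.

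\subsection{Proof of Theorem~\ref{thm:advance}}\label{sec:proofadv}

We argue by induction on $k$.

\emph{The truncated model is normalized.} By Lemma~\ref{lem:scale}, the pair $(\wt X_0,\wt Y_0)$ is $(1,3+1/k)$-centered. The choice of $W$ gives $I\preceq\wt X_0\preceq4I$. Hence $\wt Y_0\succeq I/16$ and $\tr\wt Y_0\le4n$. All entries of $\wt\cP$ are therefore $O(n)$, so Step~2 can be carried out with the stated size. Lemma~\ref{lem:pert} with $\tau=16\delta$ shows that $(\wh X_0,\wh Y_0)$ is $(1,3+2/k)$-centered. Also $\wh X_0,\wh Y_0\succeq I/20$. So $\wh\cP$ is normalized.

\emph{Step 3 makes the required progress.} We claim that $(\wh X,\wh Y)$ is feasible for $\wh\cP$ and $(4^{-k},3-1/k)$-centered. For $k=1$, this is Theorem~\ref{thm:coarse}. For $k\ge2$, the first call meets the hypothesis of the theorem, since $3+2/k=3+1/(k/2)$. It returns a feasible $(4^{-k/2},3-1/k)$-centered pair. The second call then meets the hypothesis too, and its model has the same feasible set as $\wh\cP$. This proves the claim.

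\emph{The progress transfers to the untruncated model.} Lemma~\ref{lem:bounds} with $a=1/20$ gives
\[
\|\wh Z\|\le400n,\qquad\wh X,\wh Y\succeq\frac{4^{-k}}{1000n}I.
\]
Let $(\wt X,\wt Y)$ be the feasible pair of $\wt\cP$ with the same parameter $\wh Z$. Each of its components is within $\delta+\frac12\delta\|\wh Z\|\le201n\delta$ of the corresponding component of $(\wh X,\wh Y)$. We apply Lemma~\ref{lem:pert} with $\tau=201000\,n^24^k\delta$, which satisfies $12\tau\le1/(4k)$. It shows that $(\wt X,\wt Y)$ is $(4^{-k},3-3/(4k))$-centered. By Lemma~\ref{lem:scale}, the feasible pair of $\cP$ with parameter $Z$ is $(4^{-k}\mu,3-3/(4k))$-centered.

\emph{Rounding.} By~\eqref{eq:range} and Lemma~\ref{lem:bounds}, both components of this last pair are at least $\sigma I$, for an explicit $\sigma=2^{-O(p')}$. We choose $Z'$ of size $O(p')$ with $\|Z'-Z\|\le\sigma/(48k)$. The returned pair is computed exactly, is feasible, and has size $O(p')$. By Lemma~\ref{lem:pert}, it is $(4^{-k}\mu,3-1/(2k))$-centered. This completes the induction.

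\section{Approximate and Exact Solutions}\label{sec:final}

It remains to supply a starting point and a rounding procedure. We use two classical devices, an artificial variable~\cite{KMY} and Tikhonov regularization~\cite{CPS}.

\begin{theorem}\label{thm:approx}
Let $M$ be monotone, let $M$ and $q$ have size $L$, and let $\eps\in(0,1)$. Suppose that~\eqref{eq:lcp} has a solution $X^*\preceq2^LI$. Then one can compute $X,Y\succ0$ with
\[
\|Y-MX-q\|\le\eps,\qquad\ip{X}{Y}\le\eps,\qquad\tr X\le6n2^L
\]
in $\beta^{O(1)}\Ot\big(n^\omega(L+\log(1/\eps))\big)$ expected bit operations.
\end{theorem}

\begin{corollary}\label{cor:qp}
Suppose that the data of~\eqref{eq:qp} have size $L$, and that there is a KKT pair $(x^*,u^*)$ of norm at most $2^L$. At the same cost, one can compute $x\succ0$ with $Cx\succeq e-\eps I$ and $f(x)\le f(x^*)+\eps$.
\end{corollary}

For entrywise inequalities, we obtain exact solutions and need no assumption on their existence.

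\begin{theorem}\label{thm:exact}
Let $M\in\mathbb Z^{n\times n}$ be monotone and let $q\in\mathbb Z^n$. Let $L\ge n$ be a given integer such that every minor of $[M\ \,q]$ has absolute value at most $2^{L-n}$. In $\Ot(n^\omega L)$ expected bit operations, one can find a rational solution of~\eqref{eq:lcp} or correctly report that none exists.

In particular, this bound holds for finding an exact optimal solution of a linear or convex quadratic program, or deciding that it has none. For $B$-bit integer data, the cost is $\Ot(n^{\omega+1}B)$.
\end{theorem}

\subsection{Proofs of Results in Section~\ref{sec:final}}

\subsubsection{Proof of Theorem~\ref{thm:approx}}

Let $\rho=2^L$. Let $\rho'\ge\max\{1,2\|\rho M(I)+q\|\}$ be a power of two of size $O(L+\log n)$. Put $D=\rho'I-\rho M(I)-q$, so that $\frac12\rho'I\preceq D\preceq\frac32\rho'I$. Append a scalar block $t$ to $X$ and a scalar block $s$ to $Y$, and consider the relation
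\begin{equation}\label{eq:aug}
Y=MX+q+tD,\qquad s=\rho\rho'+\ip{D}{\rho I-X}.
\end{equation}
Its linear part is monotone, because the new terms are skew-symmetric. It contains the pair $\big((\rho I,1),(\rho'I,\rho\rho')\big)$, which is $(\mu,1)$-centered for $\mu=\rho\rho'$. Let $\cP$ be the model of~\eqref{eq:aug} with this base point.

The solution $X^*$ gives a feasible pair with $t^*=0$, $Y^*=MX^*+q$ and $s^*\ge\rho\rho'\ge1$. Compare it with any positive definite feasible pair, using~\eqref{eq:mono}. Since $\ip{X^*}{Y^*}=0$, we obtain
\begin{equation}\label{eq:t}
t\le ts^*\le\ip{X}{Y}+ts.
\end{equation}
Moreover, $s>0$ gives $\frac12\rho'\tr X\le\rho\rho'+\frac32n\rho\rho'$, and so $\tr X\le5n\rho$.

Choose a power of two $k=O(L+\log(n/\eps))$ such that
\[
4(n+1)\,4^{-k}\mu\,(1+\|D\|)\le\eps/2.
\]
By~\eqref{eq:aug} and~\eqref{eq:t}, every feasible $(4^{-k}\mu,4)$-centered pair satisfies the conclusions of the theorem with $\eps/2$ and $5n2^L$ in place of $\eps$ and $6n2^L$.

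Let $p=C(k+L+\log n)$ for a large constant $C$. Approximate the map $Q$ of $\cP$ within $2^{-p}$ by a map of size $O(p)$ and norm at most one. Run Algorithm~\ref{alg} on the resulting model, with the same base point. By Lemma~\ref{lem:bounds}, the logarithms of the eigenvalues of its output are $O(k+L+\log n)$ in absolute value, with a constant independent of $C$. So the feasible pair of $\cP$ with the same parameter is within $2^{-p/2}$ of the output, and it is $(4^{-k}\mu,4)$-centered by Lemma~\ref{lem:pert}. For large $C$, an error of $2^{-p/2}$ fits within the slack left above. Hence the output, without its last blocks, satisfies the theorem. The cost follows from Theorem~\ref{thm:advance} and Lemma~\ref{lem:la}.

\subsubsection{Proof of Corollary~\ref{cor:qp}}

Apply Theorem~\ref{thm:approx} to~\eqref{eq:kkt} with accuracy $\eps'=\eps/(8n2^L)$. Write $X=(x,u)$, $Y=(Y_1,Y_2)$ and $r=(r_1,r_2)=Y-MX-q$. Then $Cx-e=Y_2-r_2\succeq-\eps I$. By convexity,
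\begin{align*}
f(x)-f(x^*)&\le\ip{Hx-b}{x-x^*}\\
&=\ip{Y_1-r_1}{x-x^*}+\ip{u}{Y_2-r_2}-\ip{u}{Cx^*-e}\\
&\le\ip{X}{Y}+\|r\|\,(\|X\|+\|x^*\|)\le\eps.
\end{align*}

\subsubsection{Proof of Theorem~\ref{thm:exact}}

Put $\Delta=2^L\ge4$ and $\lambda_0=\Delta^{-8}$. For $\lambda>0$, the matrix $M+\lambda I$ has a positive definite symmetric part. The complementarity problem for $(M+\lambda I,q)$ therefore has a unique solution $(x_\lambda,y_\lambda)$~\cite[Section~3.1]{CPS}. From $\ip{x_\lambda}{y_\lambda}=0$ we get $\|x_\lambda\|\le\|q\|/\lambda$.

\emph{Computing $x_{\lambda_0}$.} Apply Theorem~\ref{thm:approx} to $(M+\lambda_0I,q)$, with size parameter $O(L)$ and $\eps=\Delta^{-20}$. This costs $\Ot(n^\omega L)$. Let $(x,y)$ be the output, $r$ its residual, and $d=x-x_{\lambda_0}$. Then
\[
\lambda_0\|d\|^2\le\ip{d}{y-y_{\lambda_0}-r}\le\eps+\eps\|d\|,
\]
and so $\|d\|\le2\Delta^{-6}$.

\emph{The support is eventually constant.} A minor of $[M+\lambda I\ \ q]$ is a sum of at most $2^n$ terms, each of which is $\pm\lambda^j$ times a possibly empty minor of $[M\ \,q]$. It is thus an integer polynomial in $\lambda$ whose coefficients have $\ell_1$ norm at most $\Delta$. Such a polynomial is either zero or, on $(0,1/\Delta)$, has the sign of its lowest nonzero coefficient.

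Let $J$ be the support of $x_{\lambda_0}$. Solve $y=(M+\lambda I)x+q$ with $y_J=0$ and with $x=0$ outside $J$. By Cramer's rule, every other coordinate of $x$ and $y$ is, up to sign, such a minor divided by $\det(M_{JJ}+\lambda I)$. These coordinates are nonnegative at $\lambda_0$, and hence on all of $(0,\lambda_0]$. So the same formulas give $x_\lambda$ on this whole interval.

\emph{The limit is a nearby rational solution.} Suppose that~\eqref{eq:lcp} has a solution $(x^*,y^*)$. Then
\[
0\ge\ip{x_\lambda-x^*}{y_\lambda-y^*}\ge\lambda\ip{x_\lambda-x^*}{x_\lambda},
\]
so $\|x_\lambda\|\le\|x^*\|$ stays bounded as $\lambda\to0$. We can therefore cancel the lowest power of $\lambda$ in the denominator and write
\[
(x_\lambda)_i=\frac{a_i+\lambda P_i(\lambda)}{a_0+\lambda P_0(\lambda)}.
\]
Here $a_0\ne0$ and the $a_i$ are integers, and all $|a_i|$ and $|P_i(\lambda)|$ are at most $\Delta$. The limit $\bar x=(a_i/a_0)_i$ solves~\eqref{eq:lcp}, and $\|x_{\lambda_0}-\bar x\|_\infty\le4\Delta^2\lambda_0$. Hence
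\[
\|x-\bar x\|_\infty\le6\Delta^{-6}<\frac1{2\Delta^2}.
\]

\emph{Rounding and verification.} By Legendre's theorem, $\bar x_i$ is the last continued fraction convergent of $x_i$ with denominator at most $\Delta$. We compute these convergents in $\Ot(nL)$ bit operations~\cite{Sch}. We then form their common denominator, stopping if it exceeds $\Delta$, and check~\eqref{eq:lcp} exactly in $\Ot(n^2L)$ bit operations. If a solution exists, this check succeeds. Otherwise it must fail, and we report that there is no solution.

Finally, a convex quadratic program with linear constraints has an optimal solution exactly when its KKT system~\eqref{eq:kkt} is solvable. For $B$-bit data, Hadamard's inequality allows $L=O(n(B+\log n))$.

\end{document}
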